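# Minimax circular regression with errors in variables under an arbitrary error law

Claude

*Autonomous unpublished manuscript*

**Abstract**

A circular or real response is regressed on a circular predictor observed with independent additive error. The regression function is Hölder smooth. The design density and the conditional mean resultant length need only be bounded away from zero and infinity, and a real response is taken to be sub-Gaussian. For every known error law and every sample size, we determine the pointwise and uniform minimax risks up to constants that do not depend on the error law. We also determine the price of not knowing the smoothness. The answers are explicit in the trigonometric moments of the error, which may oscillate or vanish, and they are attained by a local polynomial deconvolution estimator. When the error law is estimated from a calibration sample, we find the pointwise rate in both sample sizes for every error density bounded away from zero and infinity. Roughness of the design, which costs nothing under a known error law, then enters the rate.

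## 1 Introduction

Wind directions, headings of animals and times of day are naturally represented as points on a circle. When such a variable is a predictor and is recorded with error, ordinary smoothers estimate a blurred version of the regression function. The usual remedy is to divide by the Fourier transform of the error law. On the real line, Fan and Truong (1993) found the optimal rates for ordinary smooth and supersmooth errors, and Delaigle et al. (2009) constructed local polynomial versions of the estimator.

Di Marzio et al. (2023) introduced local constant deconvolution estimators for circular variables. Their Results 4 and 6 give asymptotic bias and variance expressions for a circular predictor. These require a second order kernel, a smooth design, and a known symmetric error density with nonvanishing Fourier coefficients.

Nguyen and Pham Ngoc (2025) added data-driven smoothing and pointwise upper bounds. They assume polynomial or exponential decay of the coefficients, and smoothness of the products of the design density with the conditional sine and cosine moments. Woolsey and Huang (2025) studied local linear weights for a circular response and a linear predictor; their bias involves the derivative of the mean resultant length. For a real response, Jeon et al. (2022) and Jeon and Van Keilegom (2023) obtained rates on Lie groups and spheres under prescribed types of decay.

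More is known outside regression. Lounici and Nickl (2011) give uniform rates for density deconvolution. Johnstone and Raimondo (2004) and Belomestny and Goldenshluger (2021) allow oscillating transforms. Neumann (1997) and Johannes and Schwarz (2013) estimate the error law from an auxiliary sample.

In this paper we strengthen Results 4 and 6 of Di Marzio et al. (2023) to matching upper and lower bounds, with no assumption on a known error law. Let $\lambda_\ell$ be the trigonometric moments of the error. Suppose that the regression function is $\beta$-Hölder and that the boundedness conditions of Sect. 3 hold. Then the minimax squared error at a point has order $J^{-2\beta}$, where $J$ is the first positive integer such that
$$
J^{2\beta}\sum_{|\ell|\le J}|\lambda_\ell|^{-2}\ge n .
$$
This holds for all $\beta>0$ and all $n$, with constants free of the error law. Neither the design density nor the mean resultant length has to be continuous. Formulas of the same kind give the uniform risk and the adaptive risk. A further formula gives the pointwise risk when an error density, bounded above and below, has to be estimated. A linear predictor is not considered.

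Sect. 2 defines the rates and Sect. 3 the estimators. The results are stated in Sect. 4 and evaluated for several error models in Sect. 5. Sect. 6 describes what remains open.

## 2 Some preliminaries

Integrals, densities and $L^2$ norms on $\mathbb T=\mathbb R/2\pi\mathbb Z$ refer to the uniform probability measure. The latent predictor $\Theta$ has density $f$. We observe $n$ independent copies of the response and of
$$
\Phi=(\Theta+\varepsilon)\bmod 2\pi ,
$$
where $\varepsilon$ is independent of the pair formed by $\Theta$ and the response. The law $\nu$ of $\varepsilon$ is any probability measure on $\mathbb T$. We write $\lambda_\ell=\mathsf E[e^{i\ell\varepsilon}]$ and $(u*\nu)(t)=\mathsf E[u(t-\varepsilon)]$.

With independent standard normal variables $Z_\ell,Z'_\ell$, define the random Fourier series
$$
G_L(t)=Z_0+\sqrt2\sum_{\ell=1}^L\frac{Z_\ell\cos\ell t+Z'_\ell\sin\ell t}{|\lambda_\ell|}.
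$$
The error law enters our results through four nondecreasing sequences:
$$
V(L)=\sum_{|\ell|\le L}|\lambda_\ell|^{-2},\qquad W(L)=\mathsf E\|G_L\|_\infty^2,
$$
$$
\Lambda(L)=V(L)\log\{eV(L)\},\qquad Q_\alpha(L)=\max_{1\le\ell\le L}\ell^{-2\alpha}|\lambda_\ell|^{-2}.
$$
All four are set to $\infty$ if one of $\lambda_1,\dots,\lambda_L$ vanishes. Since $G_L(t)$ has variance $V(L)$, we have $2L+1\le V(L)\le W(L)$.

Given $\beta>0$ and a positive nondecreasing sequence $\Gamma$, put
$$
J(\Gamma)=\min\{L\ge1:L^{2\beta}\Gamma(L)\ge1\},\qquad r(\Gamma)=J(\Gamma)^{-2\beta}. \tag{1}
$$

Let $j=\lceil\beta\rceil-1$. The class $\mathcal H(\beta,R)$ consists of the functions $m$ on $\mathbb T$ whose derivatives of orders $1,\dots,j$ are bounded by $R$ and which satisfy
$$
|m^{(j)}(s)-m^{(j)}(t)|\le R|s-t|^{\beta-j},\qquad |s-t|\le\pi .
$$
For an angle-valued $m$, the conditions refer to a continuous determination on $\mathbb R$. For a real or complex function $u$, the norm $\|u\|_{C^\beta}$ is $\|u\|_\infty$ plus the smallest admissible $R$.

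The distance $d$ is arc length for angles and absolute difference for real numbers, and $d_\infty$ is its supremum over $\mathbb T$.

We fix $R>0$, $0<b\le1/4$, $B\ge2$, $M\ge2$ and an integer $p\ge0$ with $\beta\le p+1$. Unless otherwise stated, positive constants $c,C$ depend only on these numbers, on $\beta$, and on $\alpha$ where it appears. In particular, **they depend neither on $n$ nor on $\nu$**.

## 3 Local polynomial deconvolution estimators

For an integer $L\ge2p+4$, let $k=\lfloor L/(2p+4)\rfloor$. Define the Jackson kernel $K$, normalized by $\int K=1$, and the vector $z$ by
$$
K(t)\propto\left\{\frac{\sin(kt/2)}{\sin(t/2)}\right\}^{2p+4},\qquad z(t)=\bigl(1,k\sin t,\dots,(k\sin t)^p\bigr)^\top .
$$
For $0\le L<2p+4$, take $K=1$ and the scalar $z=1$. In both cases the entries of $Kzz^\top$ are trigonometric polynomials of degree at most $L$.

For a function $X$ of the response, set $h_X(\theta)=\mathsf E[X\mid\Theta=\theta]f(\theta)$. When $V(L)<\infty$, the statistic
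$$
\hat h_X(\theta)=\frac1n\sum_{j=1}^nX_j\sum_{|\ell|\le L}\frac{e^{i\ell(\Phi_j-\theta)}}{\lambda_\ell} \tag{2}
$$
is unbiased for the $L$th partial Fourier sum $\Pi_Lh_X(\theta)$.

Below we choose two functions $U,T$ of the response such that $h_U=\mu h_T$, where $\mu$ is as smooth as $m$. We then compute
$$
\hat S=\int K(t)z(t)z(t)^\top\hat h_T(\theta+t)\,dt,\qquad \hat g=\int K(t)z(t)\hat h_U(\theta+t)\,dt, \tag{3}
$$
and let $\hat\mu(\theta)$ be the first coordinate of $\hat S^{-1}\hat g$. The entries in (3) are sample averages of circular deconvolution kernels. Unbiased estimation of local moments is the idea of Delaigle et al. (2009), and the use of powers of the sine follows Di Marzio et al. (2009).

### 3.1 Circular response

For a circular response $\Delta$, write
$$
\mathsf E[e^{i\Delta}\mid\Theta=\theta]=\rho(\theta)e^{im(\theta)},\qquad A=\rho f,
$$
where $\rho\ge0$ is the conditional mean resultant length. The class $\mathcal P_\beta$ contains all laws of $(\Theta,\Delta)$ such that
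$$
m\in\mathcal H(\beta,R),\qquad f\le B,\qquad A\ge b. \tag{4}
$$
The conditional law of $\Delta$ is otherwise unrestricted.

We take $U=e^{i\Delta}$ and $T=e^{-i\Delta}$. Then $h_U=Ae^{im}$ and $h_T=Ae^{-im}$, so that $\mu=e^{2im}$. Both nuisance functions, $f$ and $\rho$, cancel from this ratio.

Of the two solutions $x\in\mathbb T$ of $2x=\arg\hat\mu(\theta)$, the estimator $\hat m_L(\theta)$ is the one nearer to $\arg\hat g_0$, where $\hat g_0$ is the first coordinate of $\hat g$. For $p=0$ this is the estimator of Di Marzio et al. (2023) with kernel $K$.

### 3.2 Linear response

For a real response $Y$, let $m(\theta)=\mathsf E[Y\mid\Theta=\theta]$ and $A=f$. The class $\mathcal P_\beta$ is now defined by (4) together with
$$
\mathsf E[\exp(Y^2/M^2)\mid\Theta]\le2.
$$
We take $U=Y$ and $T=1$, so that $\mu=m$. The estimator $\hat m_L(\theta)$ is $\hat\mu(\theta)$ truncated to $[-M,M]$.

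For either type of response, the estimator is set to zero wherever it is undefined.

## 4 Optimal rates for circular regression with errors-in-variables

Every result below holds for both types of response. For an estimator $\hat m$, write
$$
\mathcal R_\theta(\hat m)=\sup_{\mathcal P_\beta}\mathsf E\,d^2(\hat m(\theta),m(\theta)),\qquad
\mathcal R_\infty(\hat m)=\sup_{\mathcal P_\beta}\mathsf E\,d_\infty^2(\hat m,m).
$$

### 4.1 Known error law

The pointwise risk is described by the following

**Result 1** For every error law $\nu$, every $n\ge1$ and every $\theta\in\mathbb T$,
$$
c\,r(V/n)\le\inf_{\hat m}\mathcal R_\theta(\hat m)\le C\,r(V/n).
$$
The upper bound is attained by $\hat m_L$ with $L=J(V/n)-1$. For a circular response, the lower bound already holds in the submodel $\Delta=m(\Theta)+\epsilon$ with uniform design and a known cardioid error $\epsilon$ independent of $\Theta$.

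*Proof* See Appendix. □

**Remark 1** The proof of the upper bound uses the smoothness of $m$ and the inequality $A\ge b$ only on a fixed neighbourhood of $\theta$, on which $C$ then depends. For a real response it uses only $\mathsf E[Y^2\mid\Theta]\le M^2$. The last assertion of Result 1 shows that knowing the design and the law of the regression error would not, in general, improve the rate.

For the uniform risk, the variance of $G_L$ is replaced by its mean squared maximum.

**Result 2** For every error law $\nu$ and every $n\ge1$,
$$
c\,r(W/n)\le\inf_{\hat m}\mathcal R_\infty(\hat m)\le C\,r(W/n).
$$
The upper bound is attained by $\hat m_L$ with $L=J(W/n)-1$.

*Proof* See Appendix. □

**Remark 2** We always have $V(L)\le W(L)\le CV(L)\log(L+2)$, by (8) below. Sect. 5 shows that both extremes occur for familiar error laws. The order of the uniform risk therefore cannot be obtained by routinely inserting a logarithm in Result 1.

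### 4.2 Unknown smoothness

We select $L$ by a rule of the type introduced by Goldenshluger and Lepski (2011). Let $\mathcal L=\{L\ge0:\Lambda(L)\le n\}$ and $s_L=\tau\{\Lambda(L)/n\}^{1/2}$, with $\tau>0$. Define
$$
H(L)=\max_{L'\in\mathcal L,\ L'\ge L}\{d_\infty(\hat m_L,\hat m_{L'})-2s_{L'}\}_+,\qquad
\hat L\in\arg\min_{L\in\mathcal L}\{H(L)+2s_L\}.
$$
This rule uses neither $\beta$ nor $R$.

**Result 3** Let $\nu$ be any known error law.

(i) There is $\tau_0$, depending only on $p,b,B,M$, such that for $\tau\ge\tau_0$, $0<\beta\le p+1$, $R>0$ and $n\ge1$,
$$
\mathcal R_\infty(\hat m_{\hat L})\le C\,r(\Lambda/n).
$$
At members of $\mathcal P_\beta$ with constant $m$, the risk is at most $C/n$. Here $C$ also depends on $\tau$.

(ii) For every $\gamma>0$ there are $c>0$ and $n_0$, independent of $\nu$ and $\theta$, with the following property. Let $n\ge n_0$. If an estimator has mean squared error at $\theta$ at most $n^{-\gamma}r(\Lambda/n)$ at all members of $\mathcal P_\beta$ with constant $m$, then
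$$
\mathcal R_\theta(\hat m)\ge c\,r(\Lambda/n).
$$

*Proof* See Appendix. □

### 4.3 Unknown error law

Now suppose that $\nu$ is unknown and that an independent calibration sample of $2N$ draws from $\nu$ is available. The regularity of the nuisance functions becomes relevant. For $0\le\alpha<\beta$, put
$$
|h|_\alpha^2=\sum_{\ell\ne0}|\ell|^{2\alpha}\Bigl|\int h(t)e^{i\ell t}dt\Bigr|^2 .
$$
Let $\mathcal P_{\beta,\alpha}$ consist of the members of $\mathcal P_\beta$ with $|f|_\alpha\le B$ and $|A|_\alpha\le B$. Note that $\mathcal P_{\beta,0}=\mathcal P_\beta$. Set
$$
\Gamma_{n,N}=V/n+Q_\alpha/N .
$$

Let $\check\Gamma$ be this sequence computed from the empirical moments $\check\lambda_\ell$ of the first $N$ calibration errors, and let $\hat J=J(4\check\Gamma)$. Define $\tilde m$ as the estimator $\hat m_{\hat J-1}$, with $\lambda_\ell$ in (2) replaced by the empirical moments $\hat\lambda_\ell$ of the other $N$ errors. It uses $\alpha$ and $\beta$, but no information on the decay of the $\lambda_\ell$.

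**Result 4** Let $0\le\alpha<\beta$, $n,N\ge1$ and $\theta\in\mathbb T$.

(i) For every $\nu$ with density at most $2B$,
$$
\sup_{\mathcal P_{\beta,\alpha}}\mathsf E\,d^2(\tilde m(\theta),m(\theta))\le C\,r(\Gamma_{n,N}).
$$

(ii) Let $\nu$ have a density with values in $[b,B]$, and compute $\Gamma_{n,N}$ from $\nu$. There is a law $\nu'$, with density at most $2B$ and moments satisfying $|\lambda_\ell|\le|\lambda'_\ell|\le2|\lambda_\ell|$ for all $\ell$, such that every estimator based on the two samples satisfies
$$
\max_{\{\nu,\nu'\}}\ \sup_{\mathcal P_{\beta,\alpha}}\mathsf E\,d^2(\hat m(\theta),m(\theta))\ge c\,r(\Gamma_{n,N}).
$$

*Proof* See Appendix. □

**Remark 3** The rate for $\nu'$ is no larger than the rate for $\nu$. Hence $\tilde m$ does as well, up to a constant, as any estimator that is told that the error law is one of these two.

## 5 Some error models

In this section the constants implicit in $\asymp$ may depend on the error model. All rates refer to squared loss.

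**Ordinary smooth errors.** Suppose that $|\lambda_\ell|\asymp\ell^{-a}$, with $a\ge0$. Then $V(L)\asymp L^{2a+1}$ and $W(L)\asymp V(L)\log L$. For the lower bound on $W$, keep only the frequencies in $(L/2,L]$ and reduce their weights to a common value $cL^a$. The resulting process has independent values at $\lceil L/2\rceil$ equally spaced points.

The pointwise rate is thus $n^{-2\beta/(2\beta+2a+1)}$. The uniform and adaptive rates are both $(\log n/n)^{2\beta/(2\beta+2a+1)}$. For an unknown error density bounded above and below, Result 4 gives
$$
n^{-2\beta/(2\beta+2a+1)}+N^{-\beta/\{\beta+(a-\alpha)_+\}} .
$$
As $\alpha\uparrow\beta$, the second exponent tends to $\min(1,\beta/a)$, the one known for density estimation (Johannes and Schwarz 2013). For wrapped Laplace errors, $\beta=2$ and no smoothness of the design, the rate is $n^{-4/9}+N^{-1/2}$. A calibration sample of order $n^{8/9}$ is then necessary and sufficient for the known-error rate.

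**Small errors.** The error law may change with $n$. For wrapped Laplace errors of scale $\varsigma$, we have $\lambda_\ell=(1+\varsigma^2\ell^2)^{-1}$. Uniformly in $\varsigma\in[0,1]$, the pointwise rate is
$$
n^{-2\beta/(2\beta+1)}+(\varsigma^4/n)^{2\beta/(2\beta+5)} .
$$

**Supersmooth errors.** For the wrapped Cauchy, von Mises and wrapped normal laws, $\log V(L)$ has order $L$, $L\log L$ and $L^2$. For each of these laws the rates of Results 1–3 coincide. They are, respectively, $(\log n)^{-2\beta}$, $(\log\log n/\log n)^{2\beta}$ and $(\log n)^{-\beta}$.

**Vanishing moments.** If $\lambda_{\ell_0}$ is the first moment that vanishes, the rates of Results 1–3 equal $\ell_0^{-2\beta}$ for all large $n$. An example is the uniform error on an arc of length $2\pi/\ell_0$.

**Uniform errors on an irrational arc.** Let $\varepsilon$ be uniform on $[-\pi x,\pi x]$, where $x\in(0,1)$ is badly approximable. This means that $\langle\ell x\rangle\ge c/\ell$ for all $\ell\ge1$, where $\langle\cdot\rangle$ is the distance to the nearest integer. We show in the Appendix that
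$$
V(L)\asymp W(L)\asymp L^4. \tag{5}
$$
The pointwise and uniform rates are therefore both $n^{-\beta/(\beta+2)}$, with no logarithm. The exponent is the one found by Johnstone and Raimondo (2004) for integrated loss in the white noise model. By Result 3, adaptation changes the rate to $(\log n/n)^{\beta/(\beta+2)}$, even under uniform loss.

## 6 Discussion

The results identify orders of magnitude, not leading constants. The lower bounds in Results 2–4 use responses whose conditional law changes shape with the predictor. We have not shown that they persist under i.i.d. regression errors, as the lower bound of Result 1 does for a circular response. Result 4 does not address adaptation to $\alpha$ and $\beta$. A linear predictor would require a different formula, because on the line an isolated zero of the characteristic function does not destroy identifiability.

## Appendix A

The loss of our estimators never exceeds $2M$, so the bounds $Cr(\Gamma)$ are trivial when $J(\Gamma)=1$. If $\Gamma\ge V/n$ and $J=J(\Gamma)\ge2$, definition (1) gives
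$$
\Gamma(J-1)<(J-1)^{-2\beta}\le4^\beta r(\Gamma),\qquad (J-1)^{2\beta+1}\le n. \tag{6}
$$

Write $[X]_q=(\mathsf E|X|^q)^{1/q}$ and $\eta_X=\hat h_X-\Pi_Lh_X$, and set
$$
\xi_L(\theta)=\int K(t)|z(t)|^2\{|\eta_U(\theta+t)|+|\eta_T(\theta+t)|\}\,dt .
$$
The first lemma is deterministic, so it also applies when (2) uses estimated moments.

**Lemma 1** There is $C_0$, depending only on $p,b,M$, such that $\int K|z|^2\le C_0$ and, on $\mathcal P_\beta$,
$$
d(\hat m_L(\theta),m(\theta))\le C(L+1)^{-\beta}+C_0\,\xi_L(\theta).
$$
The first term can be omitted when $m$ is constant.

*Proof* Let $L\ge2p+4$. Elementary bounds on the sine give, with constants depending only on $p$,
$$
K(t)\le Ck(1+k|t|)^{-2p-4}\quad(|t|\le\pi),\qquad K(t)\ge ck\quad(|t|\le1/k).
$$
Hence $\int K(t)|kt|^a\,dt\le C$ for $0\le a\le2p+2$. In particular, $\int K|z|^2$ is bounded.

Define $S,g$ by (3), with $h_T,h_U$ in place of their estimates. Since $Kzz^\top$ has degree at most $L$, replacing $h_X$ by $\Pi_Lh_X$ leaves $S$ and $g$ unchanged. Consequently $\|\hat S-S\|$ and $|\hat g-g|$ are at most $\xi=\xi_L(\theta)$.

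Let $S_0=\int Kzz^\top A(\theta+t)\,dt$. For a real unit vector $v$, restrict the integral to $|t|\le1/k$ and substitute $x=k\sin t$. This gives
$$
v^\top S_0v\ge cb\int_{-1/2}^{1/2}\Bigl(\sum_jv_jx^j\Bigr)^2dx\ge c_0,
$$
where $c_0>0$ depends only on $p,b$. Put $\omega=e^{im(\theta)}$ for a circular response and $\omega=1$ for a real one. Then $\|\omega S-S_0\|\le Ck^{-\min(\beta,1)}$.

Next expand $x\mapsto\mu(\theta+\arcsin x)$ at zero, and use boundedness for $|t|>1$. We obtain a vector $a$ with $a_0=\mu(\theta)$, $|a_j|\le Ck^{-j}$ and
$$
|\mu(\theta+t)-a^\top z(t)|\le C|t|^\beta,\qquad |t|\le\pi .
$$
Since $h_U=\mu h_T$ and $|h_T|\le B$, it follows that $|g-Sa|\le Ck^{-\beta}$.

Choose a constant $k_0$ such that, for $k\ge k_0$, we have $|a|\le2M$ and the least singular value of $S$ is at least $c_0/2$. Suppose that $k\ge k_0$ and $\xi\le c_1=\min(c_0,b)/4$. Then $\|\hat S^{-1}\|\le4/c_0$, and the identity
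$$
\hat S^{-1}\hat g-a=\hat S^{-1}\{(\hat g-g)+(g-Sa)+(S-\hat S)a\}
$$
yields
$$
|\hat\mu(\theta)-\mu(\theta)|\le Ck^{-\beta}+4(1+2M)\xi/c_0 .
$$
This is the required bound for a real response.

For a circular response, $\int KA(\theta+t)\,dt\ge b$. After enlarging $k_0$, the number $\bar\omega\hat g_0$ is within $b/2$ of this integral, so $d(\arg\hat g_0,m(\theta))\le\pi/6$. If $|\hat\mu-\mu|<1/2$, one of the two half-angles is within $\frac12\arcsin|\hat\mu-\mu|\le\pi/12$ of $m(\theta)$, and it is the one selected. Otherwise we use $d\le\pi$. In both cases $d(\hat m_L(\theta),m(\theta))\le2\pi|\hat\mu-\mu|$.

If $\xi>c_1$, the loss is at most $2M\xi/c_1$. If $k<k_0$ or $L<2p+4$, it is at most $C(L+1)^{-\beta}$. Finally, for constant $m$ we have exactly $\omega S=S_0$, $g=Sa$ with $a=(\mu,0,\dots,0)^\top$, and, in the circular case, $\bar\omega g_0=\int KA(\theta+t)\,dt$. The argument then applies to every $L\ge0$, without a bias term. □

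Suppose that $V(L)<\infty$. Let $\varphi(t)\in\mathbb R^{2L+1}$ list the orthonormal functions $1,\sqrt2\cos\ell t,\sqrt2\sin\ell t$, for $1\le\ell\le L$. For $a\in\mathbb R^{2L+1}$, let $u_a$ be the trigonometric polynomial of degree at most $L$ such that $u_a*\nu=a^\top\varphi$. Then $\|a\|_*=\|u_a\|_\infty$ is a norm.

Convolution with $\nu$ acts on each sine–cosine pair as a rotation multiplied by $|\lambda_\ell|$. Hence $u_Z$ has the law of $G_L$ when $Z$ is a standard normal vector.

**Lemma 2** Let $V(L)<\infty$, $X\in\{U,T\}$ and $q\ge2$, and put $q_L=q+\log(L+1)$. On $\mathcal P_\beta$,
$$
\mathsf E|\eta_X(\theta)|^2\le M^2BV(L)/n, \tag{7}
$$
$$
[\|G_L\|_\infty]_q\le C\{q_LV(L)\}^{1/2}, \tag{8}
$$
$$
[\|\eta_X\|_\infty]_q\le Cn^{-1/2}\{1+(L+1)q_L/n\}^{1/2}\,[\|G_L\|_\infty]_q, \tag{9}
$$
where $C$ depends only on $B,M$.

*Proof* The density of $\Phi$ is at most $B$, and $\mathsf E[|X|^2\mid\Phi]\le M^2$. Parseval's identity gives (7).

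By Bernstein's inequality $\|G_L'\|_\infty\le L\|G_L\|_\infty$, the norm $\|G_L\|_\infty$ is at most twice the maximum of $|G_L|$ over $7(L+1)$ equally spaced points. A union bound for normal tails gives (8).

For (9), we may treat real and imaginary parts separately. So let $X$ be real, with $\mathsf E[e^{X^2/M^2}\mid\Phi]\le2$. We have $\hat h_X=u_{\hat a}$, where $\hat a=n^{-1}\sum_jX_j\varphi(\Phi_j)$. Symmetrization with independent standard normal multipliers $\gamma_j$ gives
$$
[\|\hat a-\mathsf E\hat a\|_*]_q\le\sqrt{2\pi}\,\Bigl[\Bigl\|\frac1n\sum_j\gamma_jX_j\varphi(\Phi_j)\Bigr\|_*\Bigr]_q .
$$
Let $D$ be the largest eigenvalue of $n^{-1}\sum_jX_j^2\varphi(\Phi_j)\varphi(\Phi_j)^\top$. Given the data, the vector on the right is normal with covariance at most $(D/n)I$. Add an independent centred normal vector so that the covariance becomes $(D/n)I$. By Jensen's inequality, the right side is at most
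$$
(2\pi[D]_{q/2}/n)^{1/2}\,[\|Z\|_*]_q .
$$

To bound $D$, divide $\mathbb T$ into $L+1$ equal arcs $I$. For a real trigonometric polynomial $v$ of degree at most $L$,
$$
\sum_I\sup_Iv^2\le(L+1)\|v\|_2^2+4\pi\|v\|_2\|v'\|_2\le14(L+1)\|v\|_2^2 .
$$
Thus $D\le14(L+1)n^{-1}\max_I\Sigma_I$, where $\Sigma_I=\sum_jX_j^2\mathbf 1(\Phi_j\in I)$. Moreover,
$$
\mathsf E\,e^{\Sigma_I/M^2}\le\{1+B/(L+1)\}^n\le e^{nB/(L+1)} .
$$
Markov's inequality and a union bound now give
$$
[D]_{q/2}\le C\{1+(L+1)q_L/n\}, \tag{10}
$$
which proves (9). □

**A family for the lower bounds.** Let $f$ be a density with $1/2\le f\le3/2$, and let $u$ be a real function with $|u|\le1/2$. Under $P_{f,u}$, the predictor has density $f$, and a sign $\sigma\in\{-1,1\}$ satisfies $\mathsf E[\sigma\mid\Theta]=u(\Theta)$.

For a real response put $Y=\sigma$, so that $m=u$. For a circular response put $\Delta=\sigma\pi/4$, so that
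$$
m=\arctan u,\qquad A=f\{(1+u^2)/2\}^{1/2}\ge b .
$$
In both cases $(\Phi,\sigma)$ has density
$$
\tfrac12\{f*\nu+\sigma\,(uf)*\nu\}. \tag{11}
$$

If $\|u\|_{C^\beta}$ is below a small constant, then $u$, $\arctan u$ and $\arcsin u$ belong to $\mathcal H(\beta,R)$, and so $P_{f,u}\in\mathcal P_\beta$. If in addition $|f|_\alpha\le1$, then, after reducing that constant, $P_{f,u}\in\mathcal P_{\beta,\alpha}$. This follows from the standard multiplier inequality (Triebel 1983, Sect. 2.8)
$$
|vh|_\alpha\le C\|v\|_{C^\beta}(\|h\|_2+|h|_\alpha),\qquad0\le\alpha<\beta, \tag{12}
$$
applied with $h=f$ and $v=(1+u^2)^{1/2}-1$.

For a trigonometric polynomial $u$ of degree at most $J$, Bernstein's inequality gives $\|u\|_{C^\beta}\le CJ^\beta\|u\|_\infty$. There is therefore $c_*\in(0,1/2]$ such that the condition $\|u\|_\infty\le c_*J^{-\beta}$ ensures the required smallness.

Given $J$ and $\theta$, define
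$$
\kappa(t)=V(J)^{-1}\sum_{|\ell|\le J}|\lambda_\ell|^{-2}e^{i\ell(t-\theta)} .
$$
If $\lambda_\ell=0$ for some $1\le\ell\le J$, take $\kappa(t)=\cos\ell(t-\theta)$ instead. In either case,
$$
\kappa(\theta)=\|\kappa\|_\infty=1,\qquad\|\kappa*\nu\|_2^2=1/V(J).
$$
Let $\mathrm{LR}$ be the likelihood ratio of the observed sample under $P_{1,\delta\kappa}$ with respect to $P_{1,0}$. By (11),
$$
\mathsf E_{1,0}[\mathrm{LR}^2]=\{1+\delta^2/V(J)\}^n\le\exp\{n\delta^2/V(J)\}. \tag{13}
$$

**Proof of Result 1.** Let $J=J(V/n)$. Lemma 1, (7) and Minkowski's inequality give
$$
\mathcal R_\theta(\hat m_L)\le C\{(L+1)^{-2\beta}+V(L)/n\}.
$$
Take $L=J-1$ and apply (6).

For the lower bound, let $\delta=c_*J^{-\beta}$ and $u=\delta\kappa$. By (1), $n\delta^2/V(J)\le c_*^2$. So, by (13), the samples from $P_{1,u}$ and $P_{1,0}$ have bounded $\chi^2$ divergence, while their values of $m(\theta)$ differ by at least $\delta/2$. The two-point bound (Tsybakov 2009, Theorem 2.2) gives a risk of at least $c\delta^2$.

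For the last assertion, let $\epsilon$ have density $1+\frac12\cos t$, so that $\rho=1/4$. Compare the regression functions $m_\pm=\pm\arcsin u$ under the uniform design. The densities of $(\Phi,\Delta)$ at $(t,y)$ are
$$
1+\tfrac12\bigl\{(\sqrt{1-u^2}*\nu)(t)\cos y\pm(u*\nu)(t)\sin y\bigr\}\ge\tfrac12 .
$$
Their $\chi^2$ divergence is at most $\|u*\nu\|_2^2\le c_*^2/n$, and the same two-point bound applies. □

**Proof of Result 2.** Let $J=J(W/n)$. By (6), $(J+1)\{2+\log(J+1)\}\le Cn$. The upper bound follows from Lemma 1, (9) with $q=2$ and $L=J-1$, and (6).

If $V(J)=\infty$, the two-point argument above gives the lower bound. Assume now that $V(J)<\infty$, and use $\|\cdot\|_*$ with $L=J$.

We need the following special case of Theorem 1.1 of Hargé (2004). If $Z$ is a centred normal vector, $F\ge0$ is convex and $\mathcal K$ is a symmetric convex set, then
$$
\mathsf E[F(Z)\mathbf 1(Z\in\mathcal K)]\le\mathsf E[F(Z)]\,\mathsf P(Z\in\mathcal K).
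$$
Let $\Pi$ be a probability measure with density $e^{-\Psi}$, where $\nabla^2\Psi\preceq s^{-2}I$. For any $a_0$, the ratio of $e^{-\Psi(a_0+x)}$ to the $N(0,s^2I)$ density is log-convex in $x$, hence convex. Therefore, with $Z$ standard normal,
$$
\Pi\{a:\|a-a_0\|_*\le t\}\le\mathsf P(s\|Z\|_*\le t). \tag{14}
$$
This inequality will take the place of Anderson's lemma in the classical argument with a normal prior.

Give $a$ the prior $N(0,\varsigma^2I)$, where
$$
\varsigma^2=c'^2J^{-2\beta}/W(J)\le1/n
$$
and $c'\le1$ is chosen below. By Markov's inequality, the set $\mathcal A=\{a:\|a\|_*\le c_*J^{-\beta}\}$ has prior probability at least $1-(c'/c_*)^2$.

Fix a smooth, compactly supported $\chi:\mathbb R\to[-3/4,3/4]$ equal to the identity on $[-1/2,1/2]$. Given $a$, generate independent pairs $(\Phi_j,\sigma_j)$ with $\Phi_j$ uniform and $\mathsf E[\sigma_j\mid\Phi_j]=\chi(a^\top\varphi(\Phi_j))$. For $a\in\mathcal A$ this is exactly the law of the data under $P_{1,u_a}\in\mathcal P_\beta$. Denote its regression function by $m_a$.

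The Hessian of the negative log posterior is everywhere at most $(\varsigma^{-2}+CnD)I$, where $D$ is as in Lemma 2 with $X=1$. By (10), $\mathsf ED\le C$. Thus, with probability at least $1/2$, the posterior satisfies (14) with $s=c_2\varsigma$, where $c_2$ does not depend on $c'$.

For every norm, $\mathsf E\|Z\|^4\le C(\mathsf E\|Z\|^2)^2$ with a universal constant (Ledoux and Talagrand 1991, Corollary 3.2). The Paley–Zygmund inequality then gives $\mathsf P\{\|Z\|_*^2>W(J)/4\}\ge c_3$, with $c_3>0$ universal. On the event just described, every $\|\cdot\|_*$-ball of radius $t=c_2c'J^{-\beta}/2$ therefore has posterior mass at most $1-c_3$.

For $a,a'\in\mathcal A$ we have $d_\infty(m_a,m_{a'})\ge\|a-a'\|_*/2$. So, for any estimator, the set $\{a\in\mathcal A:d_\infty(\hat m,m_a)\le t/4\}$ lies in a ball of radius $t$. It follows that
$$
\mathsf P\{a\in\mathcal A,\ d_\infty(\hat m,m_a)>t/4\}\ge c_3/2-(c'/c_*)^2 .
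$$
Choose $c'$ so that the right side is at least $c_3/4$. Then $\mathcal R_\infty(\hat m)\ge c_3t^2/64\ge cJ^{-2\beta}$. □

**Proof of Result 3.** (i) For $L\in\mathcal L$, take $q=4\log\{eV(L)\}$. Then $(L+1)q_L\le5\Lambda(L)\le5n$. Put $\Xi_L=C_0\|\xi_L\|_\infty$. By (8) and (9), there is $\tau_0=\tau_0(p,b,B,M)$ such that
$$
[\Xi_L]_q\le e^{-1}\tau_0\{\Lambda(L)/n\}^{1/2}.
$$
For $\tau\ge\tau_0$, the inequality $\mathsf E(\Xi-x)_+^2\le x^{2-q}\mathsf E\Xi^q$ gives
$$
\mathsf E(\Xi_L-s_L)_+^2\le\tau_0^2\,\frac{\Lambda(L)}{n}\,e^{-q}\le\frac{C}{n(L+1)^2}.
$$
Hence $\zeta=\max_{L\in\mathcal L}(\Xi_L-s_L)_+$ satisfies $\mathsf E\zeta^2\le C/n$.

Let $b_L$ be the bias term of Lemma 1, so that $d_\infty(\hat m_L,m)\le b_L+s_L+\zeta$. Since $b_L$ is nonincreasing and $s_L$ is nondecreasing, $H(L)\le2b_L+2\zeta$. The definitions of $H$ and $\hat L$ give
$$
d_\infty(\hat m_{\hat L},\hat m_L)\le H(L)+2s_L+H(\hat L)+2s_{\hat L}\le2H(L)+4s_L .
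$$
Therefore $d_\infty(\hat m_{\hat L},m)\le5(b_L+s_L+\zeta)$ for every $L\in\mathcal L$.

Take $L=J(\Lambda/n)-1$. By (6), this belongs to $\mathcal L$, and $b_L^2+s_L^2+1/n\le Cr(\Lambda/n)$. For constant $m$, take $L=0$, with $b_0=0$.

(ii) Let $J=J(\Lambda/n)$ and $\delta=c'J^{-\beta}$, where $c'=\min\{c_*,(\gamma/2)^{1/2}\}$. By (1),
$$
n\delta^2/V(J)\le c'^2\min\bigl[\log\{eV(J)\},\,n/V(J)\bigr]\le(\gamma/2)\log(en).
$$
Consider the event $E=\{d(\hat m(\theta),0)\ge\delta/4\}$. By hypothesis, its probability under $P_{1,0}$ is at most $16n^{-\gamma}/c'^2$. By (13) and the Cauchy–Schwarz inequality, its probability under $P_{1,\delta\kappa}$ is at most
$$
4(en)^{\gamma/4}n^{-\gamma/2}/c',
$$
which is at most $1/2$ for $n\ge n_0$. Outside $E$, the error under $P_{1,\delta\kappa}$ is at least $\delta/4$. Thus $\mathcal R_\theta(\hat m)\ge\delta^2/32$. □

The last lemma controls the effect of estimating the moments.

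**Lemma 3** Let $\nu$ have density at most $2B$, and let $L\ge1$ satisfy $L^{2\beta}Q_\alpha(L)\le N$. Compute (2) with $\hat\lambda_\ell$ in place of $\lambda_\ell$. There is an event $\Omega$, with $\mathsf P(\Omega^c)\le CL^{-2\beta}$, such that on $\mathcal P_{\beta,\alpha}$ and for $X\in\{U,T\}$,
$$
\sup_\theta\mathsf E\bigl[|\eta_X(\theta)|^2\mathbf 1_\Omega\bigr]\le C\{V(L)/n+L^{-2\beta}\}.
$$

*Proof* Sums over $\ell$ run over $1\le|\ell|\le L$ unless otherwise indicated. Put
$$
\zeta_\ell=\hat\lambda_\ell/\lambda_\ell-1,\qquad v_\ell=N^{-1/2}|\lambda_\ell|^{-1}\le|\ell|^\alpha L^{-\beta}\le L^{\alpha-\beta}\le1 .
$$
Let $\Omega=\{\max_\ell|\zeta_\ell|\le1/2\}$. Hoeffding's inequality gives
$$
\mathsf P(\Omega^c)\le4L\exp(-cL^{2(\beta-\alpha)})\le CL^{-2\beta}.
$$

Condition on the calibration sample. On $\Omega$, the conditional variance of $\eta_X(\theta)$ is at most $4M^2BV(L)/n$, as in (7). Its conditional mean there is
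$$
F=\sum_\ell y_\ell\,\psi(\zeta_\ell),\qquad y_\ell=e^{-i\ell\theta}\int h_X(t)e^{i\ell t}dt .
$$
Here $\psi:\mathbb C\to\mathbb C$ is a fixed, compactly supported function, smooth in the real sense, which equals $-\zeta/(1+\zeta)$ for $|\zeta|\le1/2$. It suffices to show that $\mathsf E|F|^2\le CL^{-2\beta}$.

By (12), $|h_X|_\alpha\le C$. Together with Parseval's identity for the error density, this gives
$$
\sum_\ell|y_\ell|^2v_\ell^2\le CL^{-2\beta},\qquad\sum_{\ell\in\mathbb Z}|\lambda_\ell|^2\le2B. \tag{15}
$$
Since $|\lambda_\ell|^2\ge1/N$ for $|\ell|\le L$, the second bound implies $L\le BN$.

*Variance.* Let $\varepsilon_1$ be one of the errors used in $\hat\lambda_\ell$, and put $w_\ell=(e^{i\ell\varepsilon_1}-\lambda_\ell)/(N\lambda_\ell)$. Define $F^{(1)}$ as $F$ with $\zeta_\ell-w_\ell$ in place of $\zeta_\ell$. It does not depend on $\varepsilon_1$, so the Efron–Stein inequality gives $\mathsf{Var}F\le N\,\mathsf E|F-F^{(1)}|^2$. By Taylor's formula,
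$$
F-F^{(1)}=\sum_\ell y_\ell(a_\ell w_\ell+a'_\ell\bar w_\ell)+O\Bigl(N^{-1}\sum_\ell|y_\ell|v_\ell^2\Bigr),
$$
where $a_\ell,a'_\ell$ are bounded and independent of $\varepsilon_1$.

Given the other errors, the sums involving $w_\ell$ and $\bar w_\ell$ are centred trigonometric polynomials in $\varepsilon_1$. As $\varepsilon_1$ has a bounded density, Parseval's identity and (15) bound their second moments by $CL^{-2\beta}/N$. By the Cauchy–Schwarz inequality, the squared remainder is at most $CL^{1-2\beta}/N^2\le CL^{-2\beta}/N$. Hence $\mathsf{Var}F\le CL^{-2\beta}$.

*Mean.* Fix an integer $s\ge2$ with $(s-1)(\beta-\alpha)\ge1/2$. On all of $\mathbb C$,
$$
\psi(\zeta)=\sum_{j=1}^{s-1}(-\zeta)^j+O(|\zeta|^s).
$$
Also $\mathsf E\zeta_\ell=0$ and $\mathsf E|\zeta_\ell|^s\le Cv_\ell^s$. Put $\pi_\ell=\max_{1\le j\le s}|\lambda_{j\ell}|\le1$. By (15), $\sum_\ell\pi_\ell^2\le2sB$.

The binomial formula shows that $|\mathsf E(e^{i\ell\varepsilon}-\lambda_\ell)^j|\le C\pi_\ell$ for $2\le j\le s$. In the expansion of $\mathsf E(\hat\lambda_\ell-\lambda_\ell)^j$, a term vanishes if some observation occurs in it exactly once, and at most $CN^{j/2}$ terms remain. Thus $|\mathsf E\zeta_\ell^j|\le C\pi_\ell v_\ell^j$. By the Cauchy–Schwarz inequality and (15),
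$$
|\mathsf EF|\le C\sum_\ell|y_\ell|v_\ell(\pi_\ell+v_\ell^{s-1})\le CL^{-\beta}\{1+L^{1/2-(s-1)(\beta-\alpha)}\}\le CL^{-\beta}.
$$
This completes the proof. □

**Proof of Result 4.** Write $\Gamma=\Gamma_{n,N}$ and $J=J(\Gamma)$.

(i) We may assume that $J\ge2$. Put $t=N^{-1/2}J^{\beta-\alpha}$. By Hoeffding's inequality, outside an event of probability at most $CJ^{-2\beta}$,
$$
\max_{1\le\ell\le J}|\check\lambda_\ell-\lambda_\ell|\le2^{-\beta-1}t .
$$
Condition on a first half of the calibration sample for which this holds.

For $\ell<J$, (6) gives $|\lambda_\ell|\ge2^{-\beta}t$, so $|\check\lambda_\ell/\lambda_\ell|\in[1/2,3/2]$. For $\ell=J$, either the same holds or $|\check\lambda_J|\le2t$. In both cases $4J^{2\beta}\check\Gamma(J)\ge1$, and so $\hat J\le J$. If $\hat J<J$, then
$$
1\le4\hat J^{2\beta}\check\Gamma(\hat J)\le16\hat J^{2\beta}\Gamma(J-1)\le16\{\hat J/(J-1)\}^{2\beta}.
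$$
Thus $cJ\le\hat J\le J$.

If $\hat J=1$, then $J\le C$ and the bound is trivial. Otherwise $L=\hat J-1$ satisfies $L\ge cJ$ and $L^{2\beta}\Gamma(L)<1$. Lemmas 1 and 3 then bound the conditional risk by $CL^{-2\beta}\le CJ^{-2\beta}$. The exceptional events contribute at most the same order, because the loss is bounded.

(ii) Suppose first that $J^{2\beta}V(J)/n\ge1/2$. Take $\nu'=\nu$ and compare $P_{1,0}$ with $P_{1,\delta\kappa}$, as in the proof of Result 1. The calibration sample has the same law under both hypotheses, and the bound follows.

Otherwise $V(J)<\infty$, and some $1\le\ell\le J$ satisfies
$$
J^{2\beta}\ell^{-2\alpha}|\lambda_\ell|^{-2}\ge N/2 .
$$
Put $\delta=c'\ell^\alpha J^{-\beta}$ with $c'=b/3$, so that $\delta\le c'$. Define $\nu'$ by multiplying $\lambda_\ell$ and $\lambda_{-\ell}$ by $1+\delta$ and keeping all other moments. The density changes by at most
$$
2\delta|\lambda_\ell|\le3c'N^{-1/2}=bN^{-1/2}.
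$$
Hence $\nu'$ is a probability law with the stated properties, and $\chi^2(\nu',\nu)\le b/N$.

By rotating the predictor, we may take $\theta=0$. Let $j=1$ if $\ell\ge2$, and $j=3$ if $\ell=1$. Define
$$
f_1(t)=1+\tfrac14\ell^{-\alpha}\cos\ell t,\qquad f_0(t)=1+\tfrac14(1+\delta)\ell^{-\alpha}\cos\ell t,
$$
$$
u_1(t)=c''\cos jt,\qquad u_0(t)=\frac{u_1(t)f_1(t)}{f_0(t)}=u_1(t)\Bigl\{1-\frac{c'J^{-\beta}\cos\ell t}{4f_0(t)}\Bigr\}.
$$
Both densities lie in $[1/2,3/2]$ and have $|\cdot|_\alpha\le1$. The ratio $\cos\ell t/f_0(t)$ is a function of $\ell t$ whose derivatives of each order are uniformly bounded, so its $C^\beta$ norm is at most $C\ell^\beta$. Therefore $\|u_0\|_{C^\beta}+\|u_1\|_{C^\beta}\le Cc''$. For a small constant $c''$, both $P_{f_0,u_0}$ and $P_{f_1,u_1}$ belong to $\mathcal P_{\beta,\alpha}$.

By construction, $f_0*\nu=f_1*\nu'$. The function $u_0f_0=u_1f_1$ contains only the frequencies $j$ and $|\ell\pm j|$, none of which equals $\ell$. Hence also $(u_0f_0)*\nu=(u_1f_1)*\nu'$. By (11), the regression sample has the same law under $(P_{f_0,u_0},\nu)$ and $(P_{f_1,u_1},\nu')$.

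The calibration samples have bounded $\chi^2$ divergence, while $|u_0(0)-u_1(0)|\ge c'c''J^{-\beta}/6$. The two-point bound completes the proof. □

**Proof of (5).** Constants here depend on $x$. We have $|\lambda_\ell|\asymp\langle\ell x\rangle/\ell$. Dirichlet's theorem provides $1\le\ell\le L$ with $\langle\ell x\rangle\le1/L$, and bad approximability forces $\ell\ge cL$. Hence $V(L)\ge cL^4$.

Partition $\{1,\dots,L\}$ into the set $I_0$, on which $L\langle\ell x\rangle\le1$, and the sets $I_j$, $j\ge1$, on which $2^{j-1}<L\langle\ell x\rangle\le2^j$. The points $\ell x\bmod1$ are $c/L$-separated, so $I_j$ has at most $C2^j$ elements. On $I_j$ we have $|\lambda_\ell|^{-1}\le CL^22^{-j}$. The part of $G_L$ with frequencies in $I_j$ therefore has variance at most $CL^42^{-j}$.

Let $p_1/q_1$ and $p_2/q_2$ be consecutive convergents of $x$ with $q_1\le L<q_2$. Since $c/q_1\le\langle q_1x\rangle<1/q_2$, we have $q_2\le CL$. The two vectors $(q_i,q_ix-p_i)$ form a basis, of determinant $\pm1$, of the lattice $\{(\ell,\ell x-h):\ell,h\in\mathbb Z\}$. Their second coordinates are at most $1/L$ in modulus. By Cramer's rule, each $\ell\in I_j$ equals $a_1q_1+a_2q_2$ for integers $|a_1|,|a_2|\le C2^j$.

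The $j$th part of $G_L$ thus has the form $F_j(q_1t,q_2t)$, where $F_j$ is a Gaussian trigonometric polynomial in two variables, of degree at most $C2^j$ and with the same variance. The grid argument used for (8), applied in two dimensions, gives
$$
[\|F_j\|_\infty]_2\le CL^22^{-j/2}(j+1)^{1/2}.
$$
Summing over $j$ yields $W(L)\le CL^4$. Since $V\le W$, this proves (5). □
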